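# Undoing the Ascent Step: Tight Memory Bounds for In-Place Sharpness-Aware Minimization via Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) perturbs the weights, evaluates a second gradient, and then returns to the original weights. The νSAM method makes the return cheap by using a rank-one perturbation, which may capture only a $d^{-1/4}$ fraction of the linearized ascent on a square layer with $d$ parameters. We determine how many bits must be stored to capture a fraction $\alpha$. In our model, weights lie on a fine grid and must be restored exactly with constant probability, randomness is free, and curvature is bounded relative to the gradient. On smooth nonconvex losses the answer is of order $\alpha^2d$, up to an additive $O(\log d)$, so νSAM is order-optimal at fixed word length. On smooth convex losses it drops to order $\alpha^4d$, and we find the exact leading constant. There, $O(1)$ bits match the guarantee for which νSAM stores $2\sqrt d$ numbers. The improvement requires randomization. Our optimal scheme is not computationally efficient, but a polynomial-time scheme uses $O(\alpha^3d\log d)$ bits for $d^{-1/4}\le\alpha\le1/4$ and relative curvature at most one. On strongly convex losses in high dimension, no bits are needed below an explicit sharp threshold on $\alpha$.

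## 1 Introduction

Sharpness-aware minimization (Foret et al., 2020) updates the weights $x\in\mathbb R^d$ according to
$$x\leftarrow x-\gamma\nabla f(x+\varepsilon),\tag{1}$$
where $\varepsilon$ maximizes $\langle\varepsilon,\nabla f(x)\rangle$ over the Euclidean ball of radius $\rho$. During the second gradient evaluation the model holds $x+\varepsilon$, so the usual implementation keeps a copy of $\varepsilon$ in order to recover $x$.

The νSAM method of Pethick et al. (2025) replaces the Euclidean ball by a nuclear norm ball. On an $n\times n$ layer the perturbation becomes $\rho uv^\top$, which is described by $2n=2\sqrt d$ numbers. The price is a weaker ascent, which we measure by the *alignment*
$$\frac{\langle\varepsilon,\nabla f(x)\rangle}{\rho\|\nabla f(x)\|}\qquad\text{for }\|\varepsilon\|\le\rho .$$
Here and below $\|\cdot\|$ is the Euclidean norm. SAM has alignment $1$, while νSAM has worst-case alignment $n^{-1/2}=d^{-1/4}$. The same quantity controls their convergence bound. For a norm ball of Euclidean radius one and worst-case alignment $\alpha$, the constant $C$ in their Theorem 4.3 equals $L/\alpha^2$.

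Lower bounds for gradient compression do not tell us whether this trade-off can be improved. By the time $\varepsilon$ has to be removed, the algorithm also holds $\nabla f(x+\varepsilon)$, which carries information about $\varepsilon$. We therefore ask:

> *How many bits must be kept to undo a perturbation of given alignment, when the second gradient is allowed to help?*

Our results are summarized in Table 1 and hold in the model of Definition 3.1.

- **Nonconvex losses.** If the relative curvature can be as low as $-\alpha$, then $\frac d2\log_2\frac1{1-\alpha^2}+O(\log d)$ bits are necessary and sufficient, even with unlimited further gradients. At the budget of νSAM, its alignment cannot be improved by more than a constant factor.
- **Convex losses.** We determine the number of bits up to an additive $O(\alpha^2\sqrt d+\log d)$. The best alignment at the budget of νSAM is $\Theta(d^{-1/8})$. Under strong convexity, the requirement falls from $\Theta(d)$ to zero at an explicit value of $\alpha$.
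- **Randomness and computation.** Deterministic schemes need $\Omega(\alpha^2d)-O(1)$ bits even on convex quadratics, so no fixed choice of norm gives the improvement. A randomized polynomial-time scheme gives part of it.

**Table 1:** Memory against worst-case alignment for fixed curvature bounds $m\le\ell$ with $\ell>0$ (see Section 3). The third column is for $d^{-1/5}\le\alpha\le\alpha_0$, where $\alpha_0$ is a small constant.

| Smooth losses | Schemes | Bits for alignment $\alpha$ | Alignment with $\Theta(\sqrt d)$ bits |
|---|---|---|---|
| nonconvex, $m<0$ | randomized | $\Theta(\alpha^2d)$ | $\Theta(d^{-1/4})$, as for νSAM |
| convex, $m=0$ | deterministic | $\Omega(\alpha^2d)$ | $O(d^{-1/4})$ |
| convex, $m=0$, $\ell\le1$ | randomized, polynomial time | $O(\alpha^3d\log d)$ | $\widetilde\Omega(d^{-1/6})$ |
| convex, $m=0$ | randomized | $\Theta(\alpha^4d)$ | $\Theta(d^{-1/8})$ |
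| strongly convex, $m>0$ | randomized | $0$ | $\Theta(1)$ |

**Limitations** The results concern the worst-case cost of one step and make no claim about convergence or generalization. We count the information carried across the second gradient evaluation. Scratch space and the random string are not charged. Information left in the gradient buffer is charged, although this need not cost physical memory: with plain SGD one can accumulate the second gradient on top of $\varepsilon/\gamma$. We do not determine the exact rate in the window $-\alpha<m<0$.

## 2 Related work

**Reducing the memory of SAM** Besides νSAM, there are methods that perturb a sparse set of weights (Mi et al., 2022) or only the normalization layers (Mueller et al., 2023). Closest in spirit to our schemes, Kim et al. (2026, App. D) keep only the norm of the first gradient and recompute the perturbation at the perturbed weights. This recovers it approximately, whereas we require exact recovery.

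**Gradient compression** Without side information, describing a direction with alignment $\alpha$ takes $\frac d2\log_2\frac1{1-\alpha^2}+O(\log d)$ bits (Safaryan et al., 2020; Albasyoni et al., 2020). Theorem 4.2 shows that this cost survives in our setting for nonconvex losses, and Theorem 4.3 goes below it for convex ones. Our random spherical codebook is of the kind used by Albasyoni et al. (2020).

**Coding with side information** Random binning of a lossy codebook is due to Wyner & Ziv (1976), and Mayekar et al. (2021) use decoder side information for mean estimation. Steinberg (2009) introduced the requirement that encoder and decoder agree on the reconstruction. Kittichokechai et al. (2012) combine it with side information that depends on an action. The last two works treat memoryless channels with a known law. Here the channel is the gradient map of an unknown function, and the main task is to identify the worst one.

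**Reversible computation** Maclaurin et al. (2015) reverse fixed-point training exactly by storing the bits that would be lost. Malladi et al. (2023) undo Gaussian perturbations by regenerating them from a seed, which is possible because their perturbations do not depend on the gradient.

## 3 Algorithmic derivation

Rescale so that $\rho=1$. Weights lie on a grid $\Lambda=h\mathbb Z^d$, which prevents unlimited information from being hidden in their digits.

An *instance* is a pair $(x,f)$ with $x\in\Lambda$, $f$ differentiable and $G:=\|\nabla f(x)\|>0$. The function $f$ may be a minibatch loss. The instance belongs to $\mathcal F(m,\ell)$ if
$$f-\tfrac{mG}2\|\cdot\|^2\quad\text{and}\quad\tfrac{\ell G}2\|\cdot\|^2-f\quad\text{are convex.}$$
In the original units, a $\mu$-strongly convex and $L$-smooth loss has *relative curvatures* $m=\rho\mu/G$ and $\ell=\rho L/G$. We call $\varepsilon$ *$\alpha$-aligned* with $g$ if $\|\varepsilon\|\le1$ and $\langle\varepsilon,g\rangle\ge\alpha\|g\|$.

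**Definition 3.1.** A *$b$-bit scheme* consists of two measurable maps sharing a random string that is independent of the instance:
$$(\varepsilon,j)=\mathrm{Enc}\big(x,\nabla f(x)\big)\in\Lambda\times\{1,\dots,2^b\},\qquad \hat\varepsilon=\mathrm{Dec}\big(x+\varepsilon,\ j,\ \nabla f(x+\varepsilon)\big).$$
It *succeeds* if $\varepsilon$ is $\alpha$-aligned with $\nabla f(x)$ and $\hat\varepsilon=\varepsilon$. We write $b^\star(\alpha,m,\ell)$ for the least $b$ such that some scheme succeeds with probability at least $3/4$ on every instance in $\mathcal F(m,\ell)$.

In νSAM the label $j$ encodes $(u,v)$ and the decoder ignores the second gradient. We keep its linear maximization step, but maximize over a random codebook. We then undo the step with a second linear maximization.

Let $\operatorname{cap}(a)$ be the uniform measure of $\{c\in S^{d-1}:\langle c,e_1\rangle\ge a\}$. Let $[c]$ denote coordinatewise rounding to $\Lambda$ toward zero.

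> **Algorithm 1** In-place SAM with a binned codebook
>
> **Require:** Alignment $\alpha$, number of bits $b$, failure probability $\delta$. Set $K=\ln(4/\delta)$ and $M=\lceil K/\operatorname{cap}(\alpha+d^{-3/2})\rceil$.
>
> **Random string:** Independent uniform $c_1,\dots,c_M\in S^{d-1}$ and $J_1,\dots,J_M\in\{1,\dots,2^b\}$.
>
> 1. Find $i^\star=\arg\max_i\langle c_i,\nabla f(x)\rangle$.
> 2. Overwrite $x$ by $w=x+[c_{i^\star}]$ and keep only $j=J_{i^\star}$.
> 3. Compute $y=\nabla f(w)$ and find $\hat\imath=\arg\max_{i:J_i=j}\langle c_i,y\rangle$.
>
> **Return** $w-[c_{\hat\imath}]-\gamma y$.

### 3.1 Alignment after the perturbation

Step 3 works when the chosen codeword is still well aligned with the second gradient. Put
$$\lambda=\ell-m,\qquad\beta=\sqrt{1-\alpha^2},\qquad A=\tfrac2\alpha+m+\ell,\qquad B=1+\tfrac{2m}\alpha+\alpha\lambda+m\ell .$$

**Lemma 3.2.** *Let $0\le m\le\ell$, and let $(x,f)\in\mathcal F(m,\ell)$ have unit gradient $g=\nabla f(x)$. Let $c=sg+\sqrt{1-s^2}\,u$, where $s\in[\alpha,1]$ and $u$ is a uniform unit vector in $g^\perp$. If $0<\eta<1$ and $2\lambda\eta<1$, then with probability at least $1-e^{-(d-1)\eta^2/2}$,*
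$$\cos\angle\big(c,\nabla f(x+c)\big)\ge\frac{2\sqrt{B-2\lambda\eta}}A\qquad\text{and}\qquad\|\nabla f(x+c)\|\ge\alpha .$$

For $m=0$ we have $\alpha':=2\sqrt B/A=\alpha-\ell^2\alpha^3/8+O(\alpha^4)$, so alignment is lost only at third order. This suggests the fourth power in Table 1. There are about $e^{\alpha^2d/2}$ codewords, and each beats the chosen one with probability about $e^{-\alpha'^2d/2}$. The label therefore has to exclude only $e^{O(\alpha^4d)}$ competitors.

### 3.2 Implementation in polynomial time

The codebook of Algorithm 1 is too large to search efficiently. Algorithm 2 replaces it by signs of random projections, as in Charikar (2002), and replaces the label by a syndrome, as in the secure sketches of Dodis et al. (2008).

> **Algorithm 2** In-place SAM with a sign syndrome
>
> **Require:** $k=\lceil16\alpha^2d\rceil$ and a binary linear code of length $k$ that corrects $T$ errors.
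>
> **Random string:** Independent $z_1,\dots,z_k\sim\mathcal N(0,I/d)$. Write $c(\sigma)=\frac1{2\sqrt k}\sum_i\sigma_iz_i$.
>
> 1. Set $\sigma_i=\operatorname{sign}\langle z_i,\nabla f(x)\rangle$.
> 2. Overwrite $x$ by $w=x+[c(\sigma)]$ and keep only the syndrome of $\sigma$.
> 3. Compute $y=\nabla f(w)$, and use the syndrome to correct $(\operatorname{sign}\langle z_i,y\rangle)_i$ to $\hat\sigma$.
>
> **Return** $w-[c(\hat\sigma)]-\gamma y$.

## 4 Memory analysis

**Assumption 4.1.** *There are constants $\bar\alpha<1$ and $\bar\ell$ such that $d^{-1/2}\le\alpha\le\bar\alpha$, $|m|\le\bar\ell$ and $0\le\ell\le\bar\ell$. The grid spacing satisfies $h\le d^{-2}$, and $d$ is sufficiently large.*

Implicit constants depend only on $\bar\alpha$ and $\bar\ell$ unless stated otherwise. We write $[t]_+=\max\{t,0\}$.

We start with negative curvature, under which the second gradient is essentially useless.

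**Theorem 4.2.** *Under Assumption 4.1 with $m\le-\alpha$,*
$$b^\star(\alpha,m,\ell)=\frac d2\log_2\frac1{1-\alpha^2}+O(\log d).$$
*The lower bound holds on quadratics, even if both maps may make any number of additional gradient queries.*

Our main result covers convex and strongly convex losses.

**Theorem 4.3.** *Under Assumption 4.1 with $0\le m\le\ell$, define*
$$R=\frac12\log_2\frac{\big(2+\alpha(\ell-m)\big)^2+\alpha^4(\ell-m)^2/(1-\alpha^2)}{\big(2+\alpha(\ell+m)\big)^2}.$$
*Then*
$$\boxed{\,b^\star(\alpha,m,\ell)=d\,[R]_++O\big(\alpha^2\sqrt d+\log d\big).}$$
*The lower bound holds on quadratics. For $\delta\in[d^{-10},1/4]$, Algorithm 1 succeeds with probability at least $1-\delta$ on every instance in $\mathcal F(m,\ell)$ using at most*
$$\Big[dR+O\Big(\alpha^2\sqrt{d\log(1/\delta)}+\log(1/\delta)\Big)\Big]_+\ \text{bits.}$$

**Remark 4.4** (Comparison with νSAM). For $m=0$ and fixed $\ell>0$,
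$$R=\frac12\log_2\Big(1+\frac{\ell^2\alpha^4}{(1-\alpha^2)(2+\alpha\ell)^2}\Big)=\Theta(\alpha^4),$$
with constants that depend on $\ell$. For $C\log d\le b\le d$ and a large constant $C$, the best alignment with $b$ bits is thus $\Theta((b/d)^{1/4})$. For fixed $m<0$, Theorem 4.2 gives $\Theta((b/d)^{1/2})$ instead. At fixed word length νSAM has $b=\Theta(\sqrt d)$ and meets the latter bound. On convex losses, its alignment $d^{-1/4}$ needs only $O(1)$ bits, or $O(\log d)$ bits for failure probability $d^{-10}$.

**Remark 4.5** (Zero memory). Fix $\alpha$, $m$ and $\ell$. Then $R<0$ exactly when
$$\alpha^3(\ell-m)^2<4m(1-\alpha^2)(2+\alpha\ell).\tag{2}$$
In that case $b^\star=0$ for all large $d$. If the reverse inequality holds strictly, then $b^\star=\Theta(d)$. The isotropic quadratics in Theorem 4.3 of Pethick et al. (2025) have $m=\ell>0$, so they satisfy (2) for every $\alpha<1$.

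The exact oracle of a fixed norm with a fixed tie-breaking rule is deterministic. Such an oracle cannot reach the fourth power with any deterministic decoder.

**Theorem 4.6.** *Under Assumption 4.1 with $0<\ell\le1$, every deterministic scheme that succeeds on all quadratic instances in $\mathcal F(0,\ell)$ has $b\ge\Omega(\ell^2\alpha^2d)-O(1)$.*

With randomization, a polynomial improvement is available efficiently.

**Theorem 4.7.** *Under Assumption 4.1 with $d^{-1/4}\le\alpha\le1/4$, Algorithm 2 with a suitable code succeeds with probability at least $3/4$ on every instance in $\mathcal F(0,1)$. It stores $O(\alpha^3d\log d)$ bits and uses $\operatorname{poly}(d)$ arithmetic operations.*

**Remark 4.8.** On an $n\times n$ layer with a loss in this class, Algorithm 2 matches the worst-case alignment of νSAM using $O(\sqrt n\log n)$ bits in place of $2n$ numbers.

## 5 Conclusion

The memory needed to undo a SAM perturbation depends on the sign of the curvature. The rank-one update of νSAM is order-optimal over smooth nonconvex losses. Over smooth convex losses, randomization raises the alignment at the same budget from $d^{-1/4}$ to $d^{-1/8}$ and no further. It remains open whether the fourth-power rate is attainable in polynomial time, and how short the random string can be.

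## References

A. Albasyoni, M. Safaryan, L. Condat, and P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. *SIAM Journal on Computing*, 2008.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. arXiv:2010.01412, 2020.

Y. Kim, H. K. Lee, and S. W. Yoon. Flat-RLVR: Sharpness-aware reinforcement learning with verifiable rewards for reasoning capacity in LLMs. arXiv:2610.29281, 2026.

K. Kittichokechai, T. J. Oechtering, and M. Skoglund. Coding with action-dependent side information and additional reconstruction requirements. arXiv:1202.1484, 2012.

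D. Maclaurin, D. Duvenaud, and R. P. Adams. Gradient-based hyperparameter optimization through reversible learning. In *ICML*, 2015.

F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

S. Malladi et al. Fine-tuning language models with just forward passes. In *NeurIPS*, 2023.

P. Mayekar, A. T. Suresh, and H. Tyagi. Wyner-Ziv estimators: Efficient distributed mean estimation with side-information. In *AISTATS*, 2021.

P. Mi et al. Make sharpness-aware minimization stronger: A sparsified perturbation approach. In *NeurIPS*, 2022.

M. Mueller, T. Vlaar, D. Rolnick, and M. Hein. Normalization layers are all that sharpness-aware minimization needs. In *NeurIPS*, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

T. Pethick, P. Raman, L. Minorics, M. Hong, S. Sabach, and V. Cevher. νSAM: Memory-efficient sharpness-aware minimization via nuclear norm constraints. *TMLR*, 2025.

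M. Safaryan, E. Shulgin, and P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.

Y. Steinberg. Coding and common reconstruction. *IEEE Transactions on Information Theory*, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.

# Appendix

We use four standard facts.

- **(F1)** If $\psi$ is differentiable and both $\psi$ and $\frac\lambda2\|\cdot\|^2-\psi$ are convex, then $\nabla\psi$ is monotone and $\lambda$-Lipschitz, and $\|\nabla\psi(z)-\nabla\psi(z')\|^2\le\lambda\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle$ (Nesterov, 2004, Thm. 2.1.5).
- **(F2)** On $S^{d-1}$, $\operatorname{cap}(a)\le e^{-da^2/2}$ for $0\le a<1$ (Ball, 1997, Lem. 2.2).
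- **(F3)** A $1$-Lipschitz function $F$ of a uniform point of $S^{d-1}$ satisfies $\Pr(|F-\mathbb EF|\ge t)\le2e^{-c_0dt^2}$ for an absolute $c_0>0$ (Vershynin, 2018, Thm. 5.1.4).
- **(F4)** For $2T<k$, a shortened binary BCH code of length $k$ has a syndrome of at most $T\lceil\log_2(k+1)\rceil$ bits, from which any error of weight at most $T$ is recovered in polynomial time (MacWilliams & Sloane, 1977, Ch. 9).

## A Proofs for Section 3 (Algorithmic derivation)

**Proof of Lemma 3.2.** The function $\psi(v)=f(x+v)-\langle g,v\rangle-\frac m2\|v\|^2$ satisfies (F1), and $\nabla\psi(0)=0$. Put $q=\nabla\psi(c)$ and $q_0=\nabla\psi(sg)$.

The vector $q_0$ does not depend on $u$, and $\|q_0\|\le\lambda s$. By monotonicity, and by (F2) applied in $g^\perp$, with the stated probability
$$\langle q,c-sg\rangle\ge\langle q_0,c-sg\rangle\ge-\lambda s\eta .$$
Writing $z=\langle q,c\rangle\ge0$, we obtain from this inequality and (F1)
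$$\langle q,g\rangle\le z/\alpha+\lambda\eta,\qquad\|q\|^2\le\lambda z.\tag{3}$$

Let $y=\nabla f(x+c)=g+mc+q$ and $p=\langle y,c\rangle=s+m+z$. Then $\|y\|\ge p\ge\alpha$. Using (3) and then $2m(s-\alpha)\le A(s-\alpha)$,
$$\begin{aligned}\|y\|^2&=1+m^2+2ms+2\langle q,g\rangle+2mz+\|q\|^2\\&\le1+m^2+2ms+Az+2\lambda\eta\\&\le1+m^2+2m\alpha+A(p-\alpha-m)+2\lambda\eta\\&=Ap-B+2\lambda\eta.\end{aligned}\tag{4}$$
Since $B\ge1>2\lambda\eta$, this gives $Ap\ge\|y\|^2+B-2\lambda\eta\ge2\|y\|\sqrt{B-2\lambda\eta}$. ∎

## B Proofs for Section 4 (Memory analysis)

The angle between a fixed vector and a uniform unit vector has density $\varsigma_d\sin^{d-2}\vartheta$, where $\varsigma_d=\Theta(\sqrt d)$. For $a\in(0,1)$, the substitution $\sin\vartheta=t\sqrt{1-a^2}$ gives
$$\operatorname{cap}(a)=\varsigma_d(1-a^2)^{\frac{d-1}2}\int_0^1\frac{t^{d-2}\,dt}{\sqrt{1-t^2+a^2t^2}}.$$
Consequently, for $a,a'\in(0,1)$,
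$$\operatorname{cap}(a)\ge\frac{\varsigma_d(1-a^2)^{\frac{d-1}2}}{d-1},\qquad\frac{\operatorname{cap}(a')}{\operatorname{cap}(a)}\le\max\Big\{1,\frac a{a'}\Big\}\Big(\frac{1-a'^2}{1-a^2}\Big)^{\frac{d-1}2}.\tag{5}$$
Expanding also gives $\alpha^2(A^2-4B)=\beta^2(2+\alpha\lambda)^2+\alpha^4\lambda^2$. For $0\le m\le\ell$ this reads
$$1-4B/A^2=\beta^2\,4^R.\tag{6}$$

Both randomized lower bounds use the next lemma. It accounts for any information that the encoder might pass through the perturbed weights themselves.

**Lemma B.1.** *Let $\phi$ be a random function with $(0,\phi)\in\mathcal F(m,\ell)$, and let $\nu$ be a finite measure on $\mathbb R^d$. Suppose that for each $\varepsilon\in\Lambda$ with $\alpha\le\|\varepsilon\|\le1$ there is an event $E_\varepsilon$ such that $\Pr(E_\varepsilon\mid\nabla\phi(0))\ge3/4$ almost surely and, for all Borel sets $V$,*
$$\Pr\big(\varepsilon\text{ is }\alpha\text{-aligned with }\nabla\phi(0),\ E_\varepsilon,\ \nabla\phi(\varepsilon)\in V\big)\le\nu(V).$$
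*Then $b^\star(\alpha,m,\ell)\ge-\log_2\nu(\mathbb R^d)-1$.*

*Proof.* Draw $x$ uniformly from $\Lambda_N=\Lambda\cap[-N,N]^d$, independently of $\phi$, and let $f=\phi(\cdot-x)$. Fix a random string for which the scheme succeeds with probability at least $3/4$ on this distribution.

The chosen $\varepsilon$ is a function of $(x,\nabla\phi(0))$. Hence success and $E_\varepsilon$ hold together with probability at least $1/2$. On success, $w=x+\varepsilon$ lies in $\Lambda_{N+1}$. Summing over $(w,j,\varepsilon)$,
$$\frac12\le\frac1{|\Lambda_N|}\sum_{w\in\Lambda_{N+1}}\sum_j\sum_\varepsilon\nu\{y:\mathrm{Dec}(w,j,y)=\varepsilon\}\le\frac{|\Lambda_{N+1}|}{|\Lambda_N|}\,2^b\,\nu(\mathbb R^d).$$
The last step holds because the sets in the innermost sum are disjoint. Let $N\to\infty$. ∎

### B.1 Proof of Theorem 4.2

For the upper bound, run step 1 of Algorithm 1 with $\delta=1/4$ and store $i^\star$. With probability at least $1-e^{-K}$, some codeword has alignment at least $\alpha+d^{-3/2}$. Rounding moves it by at most $d^{-3/2}$ and does not increase its norm. By (5), $\log_2M\le\frac d2\log_2\frac1{1-\alpha^2}+O(\log d)$.

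For the lower bound, let $r=(1+1/d)/\alpha$. Draw $g$ uniformly from the shell $1/\alpha\le\|g\|\le r$, and set
$$\phi(z)=\langle g,z\rangle-\tfrac12\|z\|^2.$$
The relative curvature is $-1/\|g\|\in[m,\ell]$. If $\varepsilon$ is $\alpha$-aligned with $g$, then
$$\|\nabla\phi(\varepsilon)\|^2=\|g-\varepsilon\|^2\le r^2-2\alpha r+1\le r^2(1-\alpha^2+d^{-2}).$$
Let $\nu$ be Lebesgue measure on the centered ball of radius $r\sqrt{1-\alpha^2+d^{-2}}$, divided by the volume of the shell. The shell fills at least half of the ball of radius $r$, so $\nu(\mathbb R^d)\le2(1-\alpha^2+d^{-2})^{d/2}$. Apply Lemma B.1 with $E_\varepsilon$ the sure event.

All these instances have Hessian $-I$. Each map can therefore compute any other gradient from the one it holds, so additional queries do not help. ∎

### B.2 Proof of Theorem 4.3: upper bound

The choices of $i^\star$ and $\hat\imath$ are unchanged when $f$ is multiplied by a positive constant. We may thus assume that $g=\nabla f(x)$ is a unit vector. Put
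$$\alpha_1=\alpha+d^{-3/2},\qquad c=c_{i^\star},\qquad s=\langle c,g\rangle .$$
Except with probability $e^{-K}=\delta/4$ we have $s\ge\alpha_1$, and then $[c]$ is $\alpha$-aligned.

Condition on $i^\star$ and such an $s$. The direction of $c-sg$ is uniform in $g^\perp$. Each other codeword is independent of $c$ and uniform on $\{c':\langle c',g\rangle\le s\}$, a set of measure at least $1/2$.

Apply Lemma 3.2 with $\eta=\sqrt{2K/(d-1)}=o(1)$. Rounding changes the second gradient by at most $\ell d^{-3/2}$. Since $\|\nabla f(x+c)\|\ge\alpha\ge d^{-1/2}$, it changes the normalized gradient by at most $2\ell/d$. Except with a further probability $\delta/4$, the vector $y=\nabla f(x+[c])$ therefore satisfies
$$\cos\angle(c,y)\ge\alpha':=\frac{2\sqrt{B-2\lambda\eta}}A-\frac{2\ell}d .$$
As $A=\Theta(1/\alpha)$ and $B\ge1$, we have $\alpha'=\Omega(\alpha)$. By (6),
$$1-\alpha'^2=\beta^24^R+O(\alpha^2\eta+1/d),$$
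where $\beta^24^R$ is bounded below by a positive constant.

A decoding error now requires another codeword with label $j$ whose cosine with $y$ is at least $\alpha'$. By a union bound and (5), this has probability at most
$$2M2^{-b}\operatorname{cap}(\alpha')\le O(K)\,2^{-b}\Big(\frac{1-\alpha'^2}{1-\alpha_1^2}\Big)^{\frac{d-1}2}\le K\,2^{-b+dR+O(\alpha^2\eta d+1)}.$$
This is at most $\delta/2$ for the stated number of bits. ∎

### B.3 Proof of Theorem 4.3: lower bound

The rate $R$ is Lipschitz in $\ell$ and nonpositive at $\ell=m$. Replacing $\ell$ by $\ell-1/d$ thus costs $O(1)$ bits, and the claim is trivial if $\ell<m+1/d$. It suffices to prove the bound $dR-O(\alpha^2\sqrt d+\log d)$ for the class $\mathcal F(m,\ell+1/d)$.

We may assume $R>0$, which means
$$\alpha^3\lambda^2>4m\beta^2(2+\alpha\ell).\tag{7}$$
In particular $\lambda>0$ and $m=O(\alpha^3)$.

**Step 1: the instance.** Define
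$$z^\star=\frac{2B}A-\alpha-m=\frac{\lambda\alpha(\alpha+m)+2m\beta^2}{2+\alpha(2m+\lambda)}.$$
By (7), $\lambda\alpha m+2m\beta^2=m\beta^2(2+\alpha\lambda)+m\lambda\alpha^3\le\lambda\alpha^3(\lambda+m)$. Hence $0\le z^\star\le\lambda\alpha^2$, and we can choose $\chi\in[0,\pi/2]$ with $\lambda\alpha^2\cos^2\chi=z^\star$.

Draw a uniformly random orthonormal pair $(g,e)$. Independently draw $m'$ uniformly from $[m,m+1/d]$ and $S$ uniformly from $[0,1]$. Put $a=g\cos\chi+e\sin\chi$ and
$$\phi(z)=\exp(S)\Big(\langle g,z\rangle+\frac{m'}2\|z\|^2+\frac\lambda2\langle a,z\rangle^2\Big).$$
Then $(0,\phi)\in\mathcal F(m,\ell+1/d)$.

Fix $\varepsilon$ with $\alpha\le\|\varepsilon\|\le1$, and write
$$s=\langle\varepsilon,g\rangle,\qquad t=\|\varepsilon-sg\|,\qquad\omega=\langle\varepsilon,e\rangle/t .$$
Almost surely $t>0$, and $\mathbb E[\omega^2\mid g,S]=1/(d-1)$. With $\eta=2/\sqrt{d-1}$, the event $E_\varepsilon=\{|\omega|\le\eta\}$ has conditional probability at least $3/4$.

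Let $\mathcal G=E_\varepsilon\cap\{s\ge\alpha\}$. We have $\nabla\phi(\varepsilon)=\exp(S)\,y$, where
$$y=v+m'\varepsilon,\qquad v=g+\lambda\langle a,\varepsilon\rangle a=:v_1g+v_2e .$$
Always $\|y\|=O(1)$. On $\mathcal G$, both $\|v\|$ and $\|y\|$ are at least $v_1\ge1-\lambda\eta\ge1/2$.

**Step 2: the angle increases for every aligned perturbation.** Let $\theta=\angle(\varepsilon,g)$ and $\theta'=\angle(\varepsilon,y)$. The parallelograms spanned by $(\varepsilon,y)$ and by $(\varepsilon,v)$ have the same squared area, namely $t^2(1-\omega^2)\|v\|^2+(sv_2-t\omega v_1)^2$. Hence $Q:=\sin^2\theta'/\sin^2\theta=F_1/F_2$, where
$$F_1=1-\omega^2+\Big(\frac st\frac{v_2}{\|v\|}-\omega\frac{v_1}{\|v\|}\Big)^2,\qquad F_2=1+\frac{2m'\langle v,\varepsilon\rangle+m'^2\|\varepsilon\|^2}{\|v\|^2}.$$

Write the value of $v$ at $\omega=0$ in polar form:
$$\bar v(s)=g+\lambda s\cos\chi\;a=r(s)\big(g\cos\zeta(s)+e\sin\zeta(s)\big).$$
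For $s\ge0$, both $r(s)\ge1$ and $\zeta(s)\in[0,\pi/2]$ are nondecreasing. Define
$$P=\frac\alpha\beta\sin\zeta(\alpha)=O(\alpha^2),\qquad W=\frac{2m\alpha\cos\zeta(\alpha)}{r(\alpha)}+\frac{m^2}{r(\alpha)^2}.$$

Consider first the configuration $s=\alpha$, $t=\beta$, $\omega=0$, $m'=m$, in which $Q=(1+P^2)/(1+W)$. The vector $q=\lambda\alpha\cos\chi\;a$ then satisfies
$$\langle q,\varepsilon\rangle=z^\star,\qquad\langle q,g\rangle=z^\star/\alpha,\qquad\|q\|^2=\lambda z^\star.$$
So (4) holds with equality, with the term $2\lambda\eta$ removed and $p=2B/A$. This gives $\cos^2\theta'=4B/A^2$, and (6) yields
$$\frac{1+P^2}{1+W}=4^R.\tag{8}$$

Now consider any outcome in $\mathcal G$, and put $\kappa=s/\alpha\ge1$. We have $t\le\beta$ and $\|v-\bar v(s)\|\le\lambda t\eta$. The latter implies $v_2/\|v\|\ge\sin\zeta(s)-2\lambda t\eta$. The bracket in $F_1$ is therefore at least $\kappa P-(2\lambda+1)\eta$. With $P'=[P-(2\lambda+1)\eta]_+$, we get
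$$F_1\ge1+\kappa P'^2-\eta^2 .$$
By the monotonicity of $r$ and $\zeta$, and since $m=O(\alpha^3)$,
$$F_2\le1+\frac{2ms\cos\zeta(s)}{r(s)}+\frac{m^2}{r(s)^2}+O\Big(m\eta+\frac1d\Big)\le1+\kappa W+O\Big(\alpha^2\eta+\frac1d\Big).$$

Note that $P'^2\ge P^2-O(\alpha^2\eta)$. If $P'^2<W$, then (8) gives $dR=O(\alpha^2\sqrt d)$ and there is nothing to prove. Otherwise $(1+\kappa P'^2)/(1+\kappa W)$ is nondecreasing in $\kappa$, and (8) shows that on $\mathcal G$
$$Q\ge Q_0:=4^R\big(1-O(\alpha^2\eta+1/d)\big)>0.\tag{9}$$
The number $Q_0$ does not depend on $\varepsilon$.

**Step 3: a dominating measure.** Condition on $(g,e)$. If $v$ is parallel to $\varepsilon$, then $\mathcal G$ fails by (9). Otherwise $\theta'$ is strictly monotone in $m'$, with
$$\Big|\frac{d\theta'}{dm'}\Big|=\frac{\|\varepsilon\|\sin\theta'}{\|y\|}.$$
Since $m'$ has density $d$ and $\|\varepsilon\|\ge d^{-1/2}$, the conditional density of $\theta'$ at $\vartheta$ is at most $O(d^{3/2})/\sin\vartheta$.

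The angle $\theta$ depends only on $g$. For every $\tau\ge0$,
$$\Pr(\theta\le\pi/2,\ \sin\theta\le\tau)\le\tfrac\pi2\varsigma_d\tau^{d-1}.$$
Combining these two bounds with (9), for every Borel set $I\subseteq[0,\pi]$,
$$\begin{aligned}\Pr(\mathcal G,\ \theta'\in I)&\le\int_I\frac{O(d^{3/2})}{\sin\vartheta}\Pr\Big(\theta\le\frac\pi2,\ \sin\theta\le\frac{\sin\vartheta}{\sqrt{Q_0}}\Big)\,d\vartheta\\&\le O(d^{3/2})\,Q_0^{-\frac{d-1}2}\int_I\varsigma_d\sin^{d-2}\vartheta\,d\vartheta .\end{aligned}$$

The law of $y/\|y\|$ restricted to $\mathcal G$ is invariant under orthogonal maps that fix $\varepsilon$. It is therefore dominated by $O(d^{3/2})Q_0^{-(d-1)/2}$ times the uniform law on the sphere.

Given $(g,e,m')$ in $\mathcal G$, the variable $\ln\|\nabla\phi(\varepsilon)\|=S+\ln\|y\|$ has density at most one and lies in a fixed interval of length $O(1)$. Take the product of the dominating measure on directions with Lebesgue measure on this interval of log-norms. The result is a measure $\nu$ that does not depend on $\varepsilon$, satisfies the hypothesis of Lemma B.1, and has mass $O(d^{3/2})Q_0^{-(d-1)/2}$. Thus
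$$b^\star(\alpha,m,\ell+1/d)\ge\frac{d-1}2\log_2Q_0-O(\log d)=dR-O(\alpha^2\sqrt d+\log d).\qquad∎$$

### B.4 Proof of Theorem 4.6

For a grid point $w$ and a label $j$, let
$$U_\varepsilon=\{g\in S^{d-1}:\mathrm{Enc}(w-\varepsilon,g)=(\varepsilon,j)\}.$$
The uniform measures of these sets, summed over $w\in\Lambda_{N+1}$, $j$ and $\varepsilon$, total at least $|\Lambda_N|$. Taking $N$ large, we can fix $(w,j)$ for which the sum over $\varepsilon$ is at least $p:=2^{-b-1}$. The sets $U_\varepsilon$ are disjoint, because the scheme succeeds on linear losses.

We claim that if $g\in U_\varepsilon$ and $g'\in U_{\varepsilon'}$, with $\varepsilon\ne\varepsilon'$ and $\angle(\varepsilon,\varepsilon')\le2\pi/3$, then
$$\|g-g'\|>\ell\alpha/8.\tag{10}$$
Every $q$ with $\|q\|^2\le\ell\langle q,\varepsilon\rangle$ equals $H\varepsilon$ for some $0\preceq H\preceq\ell I$. Indeed, take $H=qq^\top/\langle q,\varepsilon\rangle$, or $H=0$ if $q=0$. So $\mathrm{Dec}(w,j,\cdot)$ must return $\varepsilon$ on the whole ball with center $g+\ell\varepsilon/2$ and radius $\ell\|\varepsilon\|/2$. The corresponding ball for $(g',\varepsilon')$ must be disjoint from this one.

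Put $r=\|\varepsilon\|\ge\alpha$ and $r'=\|\varepsilon'\|\ge\alpha$. The angle condition gives $\|\varepsilon-\varepsilon'\|^2\le(r+r')^2-rr'$. Therefore
$$\|g-g'\|>\frac\ell2\big(r+r'-\|\varepsilon-\varepsilon'\|\big)\ge\frac{\ell rr'}{4(r+r')}\ge\frac{\ell\alpha}8,$$
which proves (10).

By (F2), each $U_\varepsilon$ has measure at most $e^{-\alpha^2d/2}$. If this bound exceeds $p/6$, the theorem follows. Otherwise we can greedily form three disjoint groups of perturbations such that, in each group, the union of the sets $U_\varepsilon$ has measure at least $p/6$.

The distance to such a union is $1$-Lipschitz and vanishes with probability at least $p/6$. By (F3), its mean is $O(\sqrt{(b+1)/d})$. Some point of the sphere is thus within $O(\sqrt{(b+1)/d})$ of all three unions. This gives three gradients at mutual distance $O(\sqrt{(b+1)/d})$ with three distinct perturbations. Two of any three nonzero vectors make an angle of at most $2\pi/3$, so (10) gives $b+1=\Omega(\ell^2\alpha^2d)$. ∎

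### B.5 Proof of Theorem 4.7

Assume again that $g=\nabla f(x)$ is a unit vector, and let $\Pi$ be the projection onto $g^\perp$. Put
$$X_i=\sqrt d\,|\langle z_i,g\rangle|,\qquad u_i=\sigma_i\Pi z_i .$$
The $X_i$ are standard half-normal, the $u_i$ have law $\mathcal N(0,\Pi/d)$, and all of them are independent.

Write $c=c(\sigma)=sg+c_\perp$ and $\varepsilon=[c]$. Then $s=\frac1{2\sqrt{kd}}\sum_iX_i$ and $c_\perp\sim\mathcal N(0,\Pi/(4d))$. Since $k\to\infty$ and $\mathbb EX_i=\sqrt{2/\pi}$, with probability $1-o(1)$ we have
$$1.5\alpha\le s\le2\alpha,\qquad\|c\|\le1 .$$
In that case $\varepsilon$ is $\alpha$-aligned.

Let $y=\nabla f(x+\varepsilon)=g+q$ and $\nabla f(x+sg)=g+q_0$, and put $D=\|q-q_0\|$. By (F1), $\|q\|^2\le\langle q,\varepsilon\rangle$, so $q$ lies within $1/2$ of $\varepsilon/2$. Also $\|q_0\|\le s$. Hence
$$\langle y,g\rangle\ge\tfrac12,\qquad\|\Pi y\|\le D+2\alpha.\tag{11}$$
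Applying (F1) between $\varepsilon$ and $sg$ gives $D^2\le\langle q-q_0,c_\perp\rangle+2d^{-3/2}$. Given $X=(X_i)_i$, the variable $\langle q_0,c_\perp\rangle$ is a centered Gaussian with variance at most $s^2/(4d)$. Except with a further probability $0.05$, therefore,
$$\langle y,c_\perp\rangle\ge D^2-O(\alpha/\sqrt d).\tag{12}$$

The sample mean of the $u_i$ is $2c_\perp/\sqrt k$. Each residual $u_i-2c_\perp/\sqrt k$ has law $\mathcal N(0,(1-1/k)\Pi/d)$ and is independent of $(X,c)$, while $y$ is a function of $c$. Thus there are standard Gaussians $N_i$, each independent of $(X,c)$, such that
$$\sqrt d\,\sigma_i\langle z_i,y\rangle=X_i\langle y,g\rangle+2\sqrt{d/k}\,\langle y,c_\perp\rangle+\sqrt{1-1/k}\,\|\Pi y\|\,N_i .$$
We have $\frac1{3\alpha}\le2\sqrt{d/k}\le\frac1{2\alpha}$. By (11) and (12), the right-hand side is at least
$$\frac{X_i}2+\frac{D^2}{3\alpha}-(D+2\alpha)|N_i|-O(d^{-1/2})\ \ge\ \frac{X_i}2-O(\alpha)(1+N_i^2),$$
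where we used $D|N_i|\le D^2/(3\alpha)+3\alpha N_i^2/4$.

On the events above, sign $i$ can thus be wrong only if $X_i\le O(\alpha)(1+N_i^2)$. This condition has unconditional probability $O(\alpha)$, because $X_i$ has density at most one and is independent of $N_i$. By Markov's inequality, with probability at least $0.95$ it holds for at most $T=O(\alpha k)$ indices.

By (F4), a syndrome of $O(T\log k)=O(\alpha^3d\log d)$ bits then recovers $\sigma$ in polynomial time. If $2T\ge k$, we store all $k$ signs instead, which meets the same bound. The total failure probability is at most $0.1+o(1)\le1/4$. ∎
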